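# Kernel Classification in Almost Linear Time with Logarithmically Many Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many random Fourier features, and how much computation, are needed to match the accuracy of the kernel support vector machine. When only the existence of a hinge risk minimizer is assumed, earlier analyses need about $n$ features and $n^2$ time to obtain the $O(1/\sqrt n)$ learning rate. We prove that, for every $\alpha>0$, the same rate is attained by a linear classifier on $O(\log n)$ plain random features that is trained in time $O(n^{1+\alpha})$. The result covers the Gaussian, Laplace and Matérn kernels. It requires no eigenvalue decay, noise condition or bound on the dimension, and it extends to an oracle inequality for every distribution. The number of features and the rate are optimal, and the time is optimal up to the factor $n^\alpha$. Under Massart's condition the method reaches the rate $n^{-1+\alpha}$. We also show that the usual random feature support vector machine needs $\Omega(n)$ features, so a new training method is necessary.

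## 1 Introduction

The kernel support vector machine (SVM) has a guarantee that depends on neither the dimension nor the spectrum of the kernel. If a function of bounded norm minimizes the hinge risk, then $n$ examples give a classification error within $O(1/\sqrt n)$ of the Bayes risk. Obtaining this guarantee takes about $n^2$ kernel evaluations, even with a single pass of stochastic gradient descent.

Random Fourier features (RFFs) replace the kernel by an inner product of dimension $s$ (Rahimi and Recht, 2007). For ridge regression, $s=O(\sqrt n\log n)$ preserves the $O(1/\sqrt n)$ rate (Rudi and Rosasco, 2017). For Lipschitz losses the general bounds require $s$ of order $n$, which saves nothing (Rahimi and Recht, 2008). Smaller values are known under eigenvalue decay and leverage score sampling (Bach, 2017; Sun et al., 2018; Li et al., 2021).

Li (2021) sought a saving with plain sampling through a regularity condition of order $r\in[1/2,1]$, and stated that about $n^{1/(2r)}$ features suffice. That paper leaves open the worst case $r=1/2$, where the minimizer is only assumed to exist. Is any computational gain possible there?

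We show that almost the largest conceivable gain is possible. The starting point is that the error which random features add to the hinge risk scales with the size of the region on which the SVM is trained. Few features are therefore enough once the mistakes of the current classifier have been confined to a small region. The main work is to find that region quickly. Our contributions are as follows.

- Theorem 1 gives the $O(1/\sqrt n)$ rate in time $O(n^{1+\alpha})$, with a linear classifier on $O(\log n)$ plain features. This answers the question for the SVM with the standard shift-invariant kernels.
- Proposition 1 shows that $\Omega(\log n)$ features are needed by any linear classifier, and $\Omega(n)$ by the RFF SVM. For the hinge risk, the latter bound holds for every $r$. In particular, the $n^{1/(2r)}$ bound of Li (2021) is not valid for $r>1/2$.
- Theorem 2 shows that the same method gives fast rates under low noise, still with $O(\log n)$ features and for any spectrum.

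## 2 Background

### 2.1 Classification with Kernels

Let $P$ be a distribution on $\mathcal X\times\{-1,1\}$ with marginal $P_x$. Put $m(x)=\mathbb E[y\mid x]$ and $h^*=\operatorname{sign}m$, where $\operatorname{sign}0=1$. A *classifier* is a measurable function with values $\pm1$. With the hinge loss $l(y,t)=(1-yt)_+$, the excess classification risk and the excess hinge risk are

$$\mathcal E(h)=P(h(x)\ne y)-P(h^*(x)\ne y),\qquad \mathcal A(f)=\mathbb E\,l(y,f(x))-\mathbb E\,l(y,h^*(x)).$$

Every measurable $f$ satisfies $0\le\mathcal E(\operatorname{sign}f)\le\mathcal A(f)$ (Zhang, 2004). A classifier satisfies $\mathcal A(h)=2\mathcal E(h)$, so our upper bounds apply to both risks.

### 2.2 Random Fourier Features

We consider kernels of the form

$$k(x,x')=\int\psi(v,x)\psi(v,x')\,p(dv),\qquad|\psi|\le\kappa,\tag{1}$$

where $p$ is a probability measure. Bochner's theorem gives such a form for continuous shift-invariant kernels. Every $f$ in the reproducing kernel Hilbert space $\mathcal H$ can be written as $f=\int g(v)\psi(v,\cdot)\,p(dv)$ with $\|g\|_{L_2(p)}=\|f\|_{\mathcal H}$ (Bach, 2017).

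*Plain RFF* draws $v_1,\dots,v_s$ independently from $p$ and uses $\phi_s(x)=s^{-1/2}(\psi(v_j,x))_{j\le s}$. The *RFF SVM* minimizes the empirical hinge risk of $w^\top\phi_s$ plus $\lambda\|w\|^2$.

For $R\ge1$, let $\mathcal A_R=\min\{\mathcal A(f):\kappa\|f\|_{\mathcal H}\le R\}$. Our benchmark is the standard bound for the kernel SVM $\hat f$ on this ball: with probability at least $1-\delta$,

$$\mathcal E(\operatorname{sign}\hat f)\le\mathcal A_R+CR\sqrt{\log(1/\delta)/n}.\tag{2}$$

Throughout, $c$ and $C$ denote positive absolute constants, and $C_\alpha$ depends only on $\alpha$. Time counts arithmetic operations, draws from $p$ and evaluations of $\psi$. For Fourier features on $\mathbb R^d$, each evaluation costs $O(d)$.

### 2.3 Integral Operator & Regularity Condition

Let $L$ be the integral operator of $k$ on $L_2(P_x)$. Li (2021) assumes that the risk has a minimizer $f_{\mathcal H}$ over $\mathcal H$, and that $f_{\mathcal H}=L^rg$ for some $g\in L_2(P_x)$. For $r=1/2$ this says only that $f_{\mathcal H}$ exists.

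If the spectral measure has full support, as it does for the Gaussian, Laplace and Matérn kernels, then $\mathcal H$ is dense in $L_1(P_x)$ for every $P_x$ (Sriperumbudur et al., 2011). Since $l$ is Lipschitz, it follows that $\mathcal A(f_{\mathcal H})=0$.

## 3 Main Results

### 3.1 $O(1/\sqrt n)$ Learning Rate

We use two assumptions.

- **A.1** The kernel has the form (1), with $\psi$ measurable.
- **A.2** $\mathcal A_R=0$.

For the kernels just listed, A.2 is exactly the case $r=1/2$ with $\kappa\|f_{\mathcal H}\|_{\mathcal H}\le R$. Our main theorem needs only A.1.

**Theorem 1.** *Assume A.1. Let $\alpha\in(0,1)$, $1\le R\le\sqrt n$ and $\delta\in[1/n,1/2]$. Draw $s=\lceil CR^2\log n\rceil$ plain random features. There is an algorithm that reads $n$ examples, draws at most $(2R)^{C_\alpha}n^\alpha$ auxiliary plain features, runs in time $(2R)^{C_\alpha}n^{1+\alpha}$, and returns $\hat w\in\mathbb R^s$ such that, for every $P$, with probability at least $1-\delta$,*

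$$\mathcal E\big(\operatorname{sign}(\hat w^\top\phi_s)\big)\le C\Big(\mathcal A_R^{\,1-\alpha}+R\sqrt{\log(1/\delta)/n}\Big).$$

The constant in the risk bound does not depend on $\alpha$. The auxiliary features are discarded after training.

**Corollary 1.** *Under A.1 and A.2, for fixed $R$ and $\alpha$, the bound (2) is attained up to an absolute constant, with training time $O(n^{1+\alpha})$ and prediction time $O(\log n)$.*

*Proof.* Put $\mathcal A_R=0$ in Theorem 1. ∎

The rate $R/\sqrt n$ is minimax optimal under A.2. Indeed, for the Gaussian kernel the ball realizes all sign patterns on $\Omega(R^2)$ distant points, so the usual lower bound applies (Devroye et al., 1996, Chapter 14). Any algorithm with this accuracy must therefore read $\Omega(n)$ examples.

The next result shows that the number of features is also optimal, and that the RFF SVM cannot replace our algorithm.

**Proposition 1.** *Take the Gaussian kernel with $s$ plain Fourier features. For each statement below there is a distribution, in a dimension depending on $s$, for which it holds with probability at least $0.9$.*

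*(a) For any given $R\ge4$, A.2 holds and every $w$ has $\mathcal E(\operatorname{sign}(w^\top\phi_s))\ge c\exp(-Cs/R^2)$.*

*(b) We have $|m|=1/2$, and $f_{\mathcal H}=L^rg_r$ with $\|g_r\|_{L_2(P_x)}\le3$ for all $r\in[1/2,1]$. Yet every $w$ has $\mathcal A(w^\top\phi_s)\ge c/\sqrt s$.*

*(c) For $s\ge C$, we have $|m|=1/2$ and A.2 holds with an absolute constant $R$. Yet for any given $n\ge s$, the RFF SVM with $\lambda=n^{-1/2}$ has excess classification risk at least $1/(4\sqrt s)$.*

**Outline of the algorithm.** About $R^2\sigma^{-2}\log n$ features reproduce $f_{\mathcal H}$ to accuracy $\sigma$ outside a negligible set. On a region $B$, the resulting loss in hinge risk is of order

$$\sigma\min\Big\{\int_B|m|\,dP_x,\ \int_B(1-|m|)\,dP_x\Big\}.$$

Given a classifier $h$, we look for regions that contain its mistakes and on which this minimum is small. The function $1-hf_{\mathcal H}$ vanishes where $h$ is right and $0<|m|<1$. It is at least 2 where $h$ is wrong and $m\ne0$.

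We first split off nearly noiseless points. We then shrink the directions in which the remaining correctly classified points have large second moment. This barely changes $1-hf_{\mathcal H}$, so the mistakes remain correlated with each other. A few caps around randomly drawn examples then cover them, and each cap contains little correctly classified mass. Repeating this inside each piece gives a tree of bounded depth.

If a good center has probability $\mu$, we must try about $1/\mu$ centers. The key step adjusts each center so that its cap has mass not much larger than $\mu$. Examining such a cap takes only about a $\mu$ fraction of the sample, so the total work is almost linear. Finally, we retrain on selected leaves, repeat, and distill the result into $O(\log n)$ features.

#### 3.1.1 Comparison with Existing Sharpest Results

| Method | Features in the classifier | Training time |
|---|---|---|
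| Kernel SVM, one stochastic pass | up to $n$ kernel terms | $O(n^2)$ |
| RFF SVM (Li et al., 2021) | $O(n\log n)$ | $O(n^2\log n)$ |
| This work | $O(\log n)$ | $O(n^{1+\alpha})$ |
| Lower bound for plain RFF | $\Omega(\log n)$ | $\Omega(n)$ |

*Table 1: The cost of the $O(1/\sqrt n)$ rate under A.1 and A.2, for fixed $R$.*

We know of no earlier subquadratic algorithm with this guarantee. The savings of Nyström methods for the hinge loss depend on eigenvalue decay (Della Vecchia et al., 2021). Wang and Feng (2024) treat Lipschitz losses under a local strong convexity condition, with polynomially many features. Cotter et al. (2012) compare the classification error with the hinge risk itself, which under A.2 is twice the Bayes risk.

Letting $n\to\infty$ in Theorem 1 of Li (2021) would give a $w$ with $\mathcal A(w^\top\phi_s)=O((s^{-1}\log s)^r)$. This contradicts Proposition 1(b) for $r>1/2$. The gap is in the proof of Theorem 3 there. An operator standing between two factors $(L+\lambda I)^{-1/2}$ is replaced by its norm, and the two factors are then merged, although the operators do not commute. A related saturation at $r=1/2$ is known in regression (Defilippis et al., 2024).

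Cesa-Bianchi et al. (2015) show that accuracy $\epsilon$ for the absolute loss requires $\Omega(\epsilon^{-4})$ kernel evaluations. Backurs et al. (2017) give conditional, almost quadratic lower bounds for solving the empirical SVM problem to high precision. Our algorithm does not solve that problem.

It is classical that random projections preserve margins in logarithmic dimension (Arriaga and Vempala, 1999; Balcan et al., 2006). This explains why a good $\hat w$ exists, but it does not find one when labels are noisy. Efficient learners for margin halfspaces with Massart noise reach the largest noise rate rather than the Bayes risk (Diakonikolas et al., 2019; Chandrasekaran et al., 2024). Reaching the Bayes risk is hard for statistical query algorithms in general (Chen et al., 2020). We use the additional structure that a small excess hinge risk provides.

Several ingredients have precedents. Localized hinge minimization was used by Awasthi et al. (2017) for log-concave data. Recursive decompositions into caps appear in data-dependent hashing (Andoni and Razenshteyn, 2015). Our last step combines the distillation idea of Chen et al. (2020) with the inverse-margin weights of Chandrasekaran et al. (2024).

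### 3.2 Refined Learning Rate

We now add Tsybakov's noise condition, in the form used by Bartlett et al. (2006).

- **A.3** For known $G\ge1$ and $\vartheta\in[0,1]$, every measurable $B$ satisfies $P_x(B)\le G\big(\int_B|m|\,dP_x\big)^\vartheta$.

Every distribution satisfies A.3 with $G=1$ and $\vartheta=0$. Massart's condition $|m|\ge1/G$ gives $\vartheta=1$.

**Theorem 2.** *Assume A.1–A.3, and let $\alpha,R,\delta,s$ be as in Theorem 1. There is an algorithm that reads $n$ examples, runs in time $(2R)^{C_\alpha}n^{2/(2-\vartheta)+\alpha}$, and returns $\hat w\in\mathbb R^s$ such that, with probability at least $1-\delta$,*

$$\mathcal E\big(\operatorname{sign}(\hat w^\top\phi_s)\big)\le\Big(\frac{(2R)^{C_\alpha}G\log(1/\delta)}{n}\Big)^{1/(2-\vartheta+\alpha)}.$$

#### 3.2.1 Comparison with Existing Sharpest Results

The exponent $1/(2-\vartheta)$ is that of empirical risk minimization over a VC class (Massart and Nédélec, 2006). Under Massart's condition, Sun et al. (2018) and Li et al. (2021) obtain rates close to $1/n$ when the spectrum decays quickly. They use leverage score sampling or polynomially many plain features.

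Yashima et al. (2021) obtain exponential convergence with a number of features independent of $n$. They assume Massart's condition, a smooth loss, and an interpolation inequality for the supremum norm. Their constants depend on the distribution and the dimension. Theorem 2 is uniform over all distributions satisfying A.2 and A.3.

## 4 Conclusion

Plain random features give the worst-case accuracy of the kernel SVM with almost linear training time and logarithmic prediction time. The barrier of $n$ features belongs to global minimization of the hinge loss.

The result concerns asymptotic complexity. Our value of $C_\alpha$ is $2^{O(1/\alpha^2)}$, so the algorithm is not practical as written. We do not know whether $\mathcal A_R^{1-\alpha}$ can be replaced by $\mathcal A_R$ at the same cost, or whether the auxiliary features can be avoided. We make no claim about the logistic risk.

## Appendix A: Notation & Definition

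In Appendices A–F we rescale so that $\kappa=1$. Then $\|\phi_s\|\le1$. We write $t_\pm=\max\{\pm t,0\}$, and $\pi(g)=\int g\,d\pi$ for a measure $\pi$. Define

$$\rho(B)=\int_B|m|\,dP_x,\qquad\bar\rho(B)=\int_B\frac{1-|m|}2\,dP_x,\qquad\mathcal E_B(h)=\rho(B\cap\{h\ne h^*\}).$$

Thus $\mathcal E=\mathcal E_{\mathcal X}$. The conditional hinge risk of $f$ equals $1-|m|+e_f$, where

$$e_f=|m|\,(1-h^*f)_++\frac{1-|m|}2\,(|f|-1)_+.\tag{3}$$

Hence $\mathcal A(f)=\int e_f\,dP_x$ and $\mathcal E_B(\operatorname{sign}f)\le\int_Be_f\,dP_x$.

We always assume A.3, taking $G=1$ and $\vartheta=0$ for Theorem 1. The function $V(t)=\min\{1,Gt^\vartheta\}$ satisfies

$$P_x(B)\le V(\rho(B)),\qquad V(t)\ge\min\{1,t\},\qquad V(at)\le aV(t)\quad(a\ge1).\tag{4}$$

If $w_1=0$ and $w_{i+1}=w_i+\gamma d_i$, then expanding $\|w_{i+1}-w\|^2$ gives, for every $w$,

$$\sum_i\langle d_i,w-w_i\rangle\le\frac{\|w\|^2}{2\gamma}+\frac\gamma2\sum_i\|d_i\|^2.\tag{5}$$

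## Appendix B: Random Fourier Features Approximation

**Lemma 1.** *Let $\sigma\in(0,1/2]$, $\delta'\in(0,1)$ and $s\ge14R^2\sigma^{-2}\log(7R/\delta'^2)$. With probability at least $1-\delta'$, there are $w^\circ\in\mathbb R^s$ and a measurable $f^\circ$ such that $\mathcal A(f^\circ)\le\mathcal A_R+\delta'$ and*

$$\|w^\circ\|\le2R,\qquad\sup_x|f^\circ(x)-w^{\circ\top}\phi_s(x)|\le\sigma.\tag{6}$$

*Proof.* Let $f=\int g\psi\,dp$ attain $\mathcal A_R$, with $\|g\|_{L_2(p)}\le R$. Put $\bar g=g\,\mathbf 1\{|g|\le2R^2/\sigma\}$ and $w^\circ_j=\bar g(v_j)/\sqrt s$. Truncation changes $f(x)$ by at most $\sigma/2$.

Let $E=\exp(-s\sigma^2/(14R^2))$. The variables $\bar g(v_j)\psi(v_j,x)$ have variance at most $R^2$ and are bounded by $2R^2/\sigma$. By Bernstein's inequality, each $x$ lies in $W=\{|f-w^{\circ\top}\phi_s|>\sigma\}$ with probability at most $2E$. So $P_x(W)>\delta'/(3R)$ has probability at most $6RE/\delta'\le6\delta'/7$.

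The multiplicative Chernoff bound for the variables $\bar g(v_j)^2$ shows that $\|w^\circ\|^2>2R^2$ has probability at most $E\le\delta'/7$.

Outside these two events, let $f^\circ=f$ off $W$ and $f^\circ=w^{\circ\top}\phi_s$ on $W$. Then $|f^\circ-f|\le3R\,\mathbf 1_W$, which gives the claim. ∎

## Appendix C: Two Stochastic Gradient Routines

In this section the features are fixed and satisfy (6) with $\sigma\le1/2$. We write $\phi=\phi_s$.

**Lemma 2 (SVM on a region).** *Suppose $\min\{\rho(B),\bar\rho(B)\}\le\Lambda$ and $\mathcal A(f^\circ)\le\Lambda$. Let $b\ge\min\{P_x(B),V(\Lambda)\}$ and $0<t\le b$. One pass over $N=\lceil1920R^2b/t^2\rceil$ examples from $P$ gives a linear classifier $g$ with*

$$\mathbb E\,\mathcal E_B(g)\le2\mathcal A(f^\circ)+4\sigma\Lambda+t.$$

*Proof.* Use the iteration in (5) with $\gamma=t/(24b)$ and

$$d_i=I_iy_i\phi(x_i),\qquad I_i=\mathbf 1\{x_i\in B,\ y_iw_i^\top\phi(x_i)<1\}.$$

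Return $g=\operatorname{sign}(\bar w^\top\phi)$, where $\bar w$ is the average of $w_1,\dots,w_N$.

We claim that

$$\mathbb E\sum_iI_i\le24Nb+64R^2/\gamma.\tag{7}$$

This is clear if $b\ge P_x(B)$. Otherwise $V(\Lambda)\le b<P_x(B)$. By (4), we then have $\Lambda\le b$ and $\rho(B)>\Lambda$, so $\bar\rho(B)\le\Lambda$. Put $l_i=l(y_i,f^\circ(x_i))$. By (6), $\langle d_i,4w^\circ-w_i\rangle\ge I_i(1-4l_i)$. Applying (5) to $4w^\circ$ gives

$$\sum_iI_i\le64R^2/\gamma+8\sum_i\mathbf 1_B(x_i)l_i.$$

Since $\mathbb E\,\mathbf 1_B(x_i)l_i\le2\bar\rho(B)+\mathcal A(f^\circ)\le3b$, the claim follows.

By (3) and (6), the function $f=w^{\circ\top}\phi/(1+\sigma)$ has $e_f\le e_{f^\circ}+2\sigma|m|$. Likewise, $f=w^{\circ\top}\phi/(1-\sigma)$ has $e_f\le2e_{f^\circ}+2\sigma(1-|m|)$. One of the two therefore satisfies $\int_Be_f\,dP_x\le2\mathcal A(f^\circ)+4\sigma\Lambda$, and its weight vector has norm at most $4R$.

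By convexity, (5) and (7), the expected hinge risk of $\bar w$ on $B$ exceeds that of this function by at most $40R^2/(\gamma N)+12\gamma b\le t$. ∎

**Lemma 3 (Distillation).** *Let $h$ be a classifier with $\mathcal E(h)\le\epsilon$, and suppose $\mathcal A(f^\circ)\le\epsilon$. One pass over $N=\lceil16R^2V(\epsilon)/\epsilon^2\rceil$ examples, with one evaluation of $h$ on each, gives $w$ with $\mathbb E\,\mathcal E(\operatorname{sign}(w^\top\phi))\le8\epsilon$.*

*Proof.* Let $g_i=\operatorname{sign}(w_i^\top\phi)$, $\gamma=\epsilon/V(\epsilon)$ and

$$d_i=\frac{\mathbf 1\{g_i(x_i)\ne h(x_i)\}}{1+|w_i^\top\phi(x_i)|}\,y_i\phi(x_i).$$

Return one of $w_1,\dots,w_N$ uniformly at random.

By (6), $2h^*w^{\circ\top}\phi\ge1-2(1-h^*f^\circ)_+$. Together with (3), this gives

$$\mathbb E[\langle d_i,2w^\circ-w_i\rangle\mid w_i]\ge\int_{\{g_i\ne h\}}\frac{1-h^*w_i^\top\phi}{1+|w_i^\top\phi|}\,d\rho-2\mathcal A(f^\circ).$$

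The integrand equals 1 where $g_i\ne h^*$. On the rest of the domain we have $h\ne h^*$, and the integrand is at least $-1$. So the right side is at least $\mathcal E(g_i)-\mathcal E(h)-2\epsilon\ge\mathcal E(g_i)-3\epsilon$.

By (4),

$$\mathbb E[\|d_i\|^2\mid w_i]\le V(\epsilon+\mathcal E(g_i))\le(\epsilon+\mathcal E(g_i))/\gamma.$$

Let $\bar{\mathcal E}$ be the expected excess risk of the output. Then (5) gives $\bar{\mathcal E}-3\epsilon\le\epsilon/2+(\epsilon+\bar{\mathcal E})/2$, so $\bar{\mathcal E}\le8\epsilon$. ∎

## Appendix D: Localizing the Mistakes of a Classifier

**Theorem 3.** *Assume A.1 and A.3. Let $\alpha\in(0,1)$, $R\ge1$ and $\epsilon\in(0,1/2]$. There is an algorithm that draws at most $(2R)^{C_\alpha}\epsilon^{-\alpha}$ plain features, runs in time $(2R)^{C_\alpha}\epsilon^{-2-\alpha}$, and reads at most*

$$\epsilon^{-2}\min\{CR^2,\ (2R)^{C_\alpha}G\epsilon^{\vartheta-\alpha}\}$$

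*examples. It returns a classifier $h$ that can be evaluated in time $(2R)^{C_\alpha}\epsilon^{-\alpha}$. If $\mathcal A_R\le\epsilon^{1+\alpha}$, then $\mathcal E(h)\le72\epsilon$ with probability at least $3/4$.*

The algorithm stops and returns a constant if it would exceed these resources. It therefore suffices to check the resource bounds on the event of success.

### D.1 Parameters and Conventions

Let $1/\beta=\lceil c_0/\alpha\rceil$ for a large absolute constant $c_0$, and put

$$q=\epsilon^{-\beta},\qquad\tau=q^{-3},\qquad\eta=q^{-12},\qquad\sigma=q^{-73}.$$

The notation $\tilde O$ hides factors $(2R\log(2/\epsilon))^{c(\beta)}$. Only finitely many such factors occur. Until the last paragraph of D.4 we assume $\epsilon\le(2R)^{-c_1(\beta)}$, with $c_1(\beta)$ large enough that $q$ is large and each hidden factor is at most $\sqrt q$.

Draw $\tilde O(q^{146})$ features and apply Lemma 1 with $\delta'=\epsilon^2$. We may then assume (6) and $\mathcal A(f^\circ)\le\epsilon/q^3$.

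**Queries.** Let $X(x,y)$ be a vector or matrix of Euclidean norm at most 1. For $0<t\le b$, a *$(t,b)$-query* averages $X$ over $\lceil8bt^{-2}\log(2/\epsilon^4)\rceil$ new examples. By Lemma 6 in Appendix H, except with probability $\epsilon^4$, its error is at most

$$t\max\Big\{1,\sqrt{\mathbb E\|X\|^2/b}\Big\}.\tag{8}$$

We call a violation of (8) a *failure*. Three other kinds of failure are named below. Each has probability at most $\epsilon^4$, conditionally on the past. We analyze the algorithm assuming that no failure has occurred.

**Sharing examples.** Computations performed *in parallel* advance in lockstep. At each step, they read initial segments of one common new block of examples. The request each one makes is determined before the block is read, so its guarantee is unaffected. Only union bounds are taken across parallel computations.

**Rounds.** The algorithm starts from $h\equiv1$ and performs one round for each $\Delta=1,q^{-1},\dots,q\epsilon$. A round takes $h$ with $\mathcal E(h)\le\Delta$ and aims to return $h'$ with $\mathcal E(h')\le\Delta/q$.

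Fix a round. Put $\Gamma=q^{60}\Delta$, and define

$$d\nu=hm\,dP_x=d\nu_+-d\nu_-,\qquad d\omega=\frac{1-hm}2\,dP_x.$$

Here $\nu_+$ and $\nu_-$ are the restrictions of $\rho$ to $\{h=h^*\}$ and $\{h\ne h^*\}$. In particular, $\nu_-(B)=\mathcal E_B(h)\le\Delta$. Also $\omega(B)=P(x\in B,\ y\ne h(x))\ge\bar\rho(B)$.

Let $\xi(x)=(1,-h(x)\phi(x))/\sqrt2$, and write $w(x)=\langle w,\xi(x)\rangle$ for $w\in\mathbb R^{s+1}$. The unknown vector $u=\sqrt2\,(1+\sigma,w^\circ)$ satisfies $\|u\|\le4R$ and

$$1-hf^\circ\le u(\cdot)\le1-hf^\circ+2\sigma.$$

Comparing with (3), separately on $\{h=h^*\}$ and $\{h\ne h^*\}$, gives

$$\omega(u_-)\le\mathcal A(f^\circ),\qquad\nu_+\big((u-2\sigma)_+\big)\le\mathcal A(f^\circ),\qquad\nu_-(\{u<1\})\le\mathcal A(f^\circ).\tag{9}$$

### D.2 A Tree of Regions

A *node* is a region $A$ with a *budget* $M$ such that $P_x(A)\le M\le1$. Different nodes may overlap.

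**Lemma 4.** *The construction below gives a tree with root $(\mathcal X,1)$ and the following properties.*

1. *Its depth is at most $2/\beta$, and the budgets of all its nodes sum to at most $q^2$.*
2. *Each leaf $A$ is labeled either type I, with $\rho(A)\le3\Gamma$, or type II, with $\omega(A)\le3\Gamma$.*
3. *There are $\tilde O(1)$ leaves, called useful, such that the complement of their union has $\nu_-$-mass $\tilde O(\epsilon/q^2)$.*

The algorithm does not know which leaves are useful.

*Proof.* All nodes of the same depth are processed in parallel. Consider a node $(A,M)$.

**Step 1: stopping.** If $M\le\Gamma$, declare a leaf of type I. Otherwise, for $\|g\|\le1$, we can estimate

$$\nu(g\mathbf 1_A)=\mathbb E[yh\,g\mathbf 1_A],\qquad\omega(g\mathbf 1_A)=\mathbb E[\mathbf 1\{y\ne h\}\,g\mathbf 1_A]$$

by queries with $t=\eta\Gamma/20$ and $b=\min\{M,V(\Gamma)\}$. By (4) and (8), the respective errors are at most

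$$\frac\eta{20}\max\{\Gamma,\rho(A)\}\qquad\text{and}\qquad\frac\eta{20}\max\{\Gamma,\omega(A)\}.$$

If the estimate of $\nu(A)$ is at most $2\Gamma$, declare a leaf of type I. This is correct because $\rho(A)\le\nu(A)+2\Delta$. Otherwise, if the estimate of $\omega(A)$ is at most $2\Gamma$, declare a leaf of type II. This proves property 2.

In the remaining case, $\rho(A)\ge\Gamma$ and $\omega(A)\ge\Gamma$. Define the probability measures

$$\pi_+=\nu_+(\,\cdot\mid A),\qquad\pi_-=\omega(\,\cdot\mid A).$$

Since $\nu_-(A)\le\Delta\le\eta\Gamma/20$, the first query estimates $\nu_+(g\mathbf 1_A)$ to within $\eta\,\nu_+(A)/5$. Taking ratios of two queries, we can estimate any $\pi_\pm(g)$ with $\|g\|\le1$ to within $\eta$.

**Step 2: splitting off nearly noiseless points.** Start with $A'=A$. Consider the convex function

$$F(w)=\pi_+(w\mathbf 1_{A'})+q^8\pi_-(w_-),\qquad\|w\|\le4R.$$

Its subgradient $\pi_+(\xi\mathbf 1_{A'})-q^8\pi_-(\xi\mathbf 1\{w<0\})$ has norm at most $2q^8$ and can be estimated to within $2q^8\eta$. After $\lceil q^{24}\rceil$ steps of projected subgradient descent, the averaged iterate $w$ satisfies

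$$F(w)-\min F=O(Rq^8q^{-12}+Rq^8\eta)\le\tau.$$

Estimate $F(w)$ to within $8Rq^8\eta\le\tau$. If the estimate is at most $-3\tau$, delete $\{w<-\tau\}$ from $A'$ and repeat. Otherwise stop.

At a deletion we have $F(w)\le-2\tau$. Hence $\pi_+(w_-\mathbf 1_{A'})\ge2\tau$ and $q^8\pi_-(w_-)\le4R$. The deleted set therefore has $\pi_+$-mass at least $\tau/(4R)$ and $\pi_-$-mass at most $4Rq^{-5}$. So there are at most $4Rq^3$ deletions, and

$$\omega(A\setminus A')\le16R^2q^{-2}\omega(A)\le\omega(A)/q.\tag{10}$$

Create the child $(A\setminus A',M)$.

At termination, $F(u)\ge\min F\ge-5\tau$. By (9), $\pi_-(u_-)\le q^{-60}$ and $\pi_+(u_+)\le2\sigma+2q^{-60}$. Since $|u(x)|=2u(x)_+-u(x)$, we obtain

$$\int_{A'}|u(x)|\,d\pi_+\le6\tau.\tag{11}$$

**Step 3: shrinking the large directions.** Let $\Sigma=\pi_+(\xi\xi^\top\mathbf 1_{A'})$. Estimate it and add $\eta I$, which gives $\Sigma'$ with $\Sigma\preceq\Sigma'\preceq\Sigma+2\eta I$. Put

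$$T=(I+q^2\Sigma')^{-1},\qquad\zeta(x)=T\xi(x).$$

Then $\|\zeta\|\le1$, $T\Sigma T\preceq q^{-2}I$ and $(I-T)^2\preceq q^2\Sigma'$. By (11),

$$\|(I-T)u\|^2\le q^2(24R\tau+32R^2\eta)\le1/4.$$

Consequently,

$$\langle u,\zeta(x)\rangle\ge1/2\qquad\text{on }S:=A'\cap\{u\ge1\}.\tag{12}$$

Define the *cap* $Z(z,\theta)=\{x\in A':\langle z,\zeta(x)\rangle>\theta\}$. For $\|z\|\le1$ and $\theta\ge q^{-1/2}$, Markov's inequality gives

$$\nu_+(Z(z,\theta))\le q^{-2}\theta^{-2}\nu_+(A)\le\nu_+(A)/q.\tag{13}$$

**Step 4: generating caps.** Put

$$K=4/\beta^2,\qquad\theta_0=(16R)^{-2},\qquad\theta_{i+1}=\theta_i^2/12,\qquad J=\lceil\theta_K^{-1}\log(q^2/\epsilon)\rceil.$$

Both $1/\theta_K$ and $J$ are $\tilde O(1)$.

Perform $J$ successive *batches*. A batch runs through all $0\le i<K$ and all powers of two $\mu\in[\epsilon/q^3,M]$. For each pair, put

$$\theta=\theta_i,\qquad M'=32\,\epsilon^{-2/K}\mu/\theta^2,$$

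and draw $N=\lceil12\mu^{-1}\log(1/\epsilon)\rceil$ new examples. Those that lie in $A'$ are the *centers*. Having more than $2NM$ centers is a failure; its probability is at most $\epsilon^4$ by the Chernoff bound.

For each center $x_0$ in parallel, set $z=\zeta(x_0)$ and repeat the following.

- Let $Z=Z(z,\theta)$. Estimate $P_x(Z)$ and $\mathbb E[\zeta\mathbf 1_Z]$ by $(\theta^2M'/100,\,M')$-queries.
- If the estimated mass is at most $M'/2$, create the child $(Z,\min\{M,M'\})$ and stop.
- Otherwise, let $\hat\zeta$ be the ratio of the two estimates, projected onto the unit ball. Replace $z$ by $z-\frac\theta2\hat\zeta$.

By (8), a child has $P_x(Z)\le M'$, so its budget is valid. At an update, (8) gives

$$P_x(Z)\ge M'/4,\qquad\|\hat\zeta-\mathbb E[\zeta\mid Z]\|\le\theta^2/4.\tag{14}$$

As long as $\|z\|\le1$, this implies $\langle z,\hat\zeta\rangle\ge\theta-\theta^2/4$, so the update lowers $\|z\|^2$ by at least $\theta^2/2$. Thus $\|z\|\le1$ throughout, and there are at most $2/\theta^2$ updates.

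**Proof of property 1.** By (10) and (13), the product $\nu_+(A)\omega(A)$ falls by a factor of at least $q$ along every edge. At an internal node it exceeds $\epsilon^2=q^{-2/\beta}$. So the depth is at most $2/\beta$.

Each pair $(i,\mu)$ in a batch creates $\tilde O(M/\mu)$ children, each with budget $\tilde O(\epsilon^{-2/K}\mu)$. The children of $(A,M)$ therefore have total budget $\tilde O(\epsilon^{-2/K})M$. The total over the tree is

$$\tilde O\big(\epsilon^{-4/(K\beta)}\big)=\tilde O(q)\le q^2.$$

**Proof of property 3.** Fix an internal node and a set $S'\subseteq S$ that is determined before a given batch, with $\nu_-(S')\ge\epsilon/q^2$. We show that the batch creates a cap $Z$ with

$$\nu_-(Z\cap S')\ge\theta_K\,\nu_-(S').\tag{15}$$

Let $\bar\zeta$ be the mean of $\zeta$ under $\nu_-(\cdot\mid S')$. By (12), $\|\bar\zeta\|\ge1/(8R)$. Under this measure, $\langle\bar\zeta,\zeta\rangle$ is at most 1 and has mean at least $4\theta_0$. It is therefore at least $3\theta_0$ with probability at least $\theta_0$.

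Define

$$\mu_i=P_x\big(A'\cap\{\langle\bar\zeta,\zeta\rangle\ge3\theta_i\}\big).$$

Since $\nu_-\le P_x$, we have $\mu_0\ge\theta_0\epsilon/q^2$, and so

$$\epsilon^2\le2\epsilon/q^3\le\mu_0\le\dots\le\mu_K\le M\le1.$$

Hence some $i<K$ satisfies $\mu_{i+1}\le\epsilon^{-2/K}\mu_i$. Consider this $i$, and the power of two $\mu$ with $\mu\le\mu_i<2\mu$.

Except with probability $e^{-N\mu}\le\epsilon^4$, which we count as a failure, some center has $\langle\bar\zeta,\zeta(x_0)\rangle\ge3\theta$. At every update for that center, (14) gives

$$\langle\bar\zeta,\hat\zeta\rangle\le3\theta_{i+1}+\frac{\mu_{i+1}}{P_x(Z)}+\frac{\theta^2}4\le\frac{\theta^2}4+\frac{8\epsilon^{-2/K}\mu}{M'}+\frac{\theta^2}4\le\theta^2.$$

All updates together lower $\langle\bar\zeta,z\rangle$ by at most $(2/\theta^2)(\theta/2)\theta^2=\theta$. For the final $z$, the function $\langle z,\zeta\rangle$ thus has mean at least $2\theta$ under $\nu_-(\cdot\mid S')$. It is at most 1, so it exceeds $\theta$ with probability at least $\theta$. This proves (15).

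Apply (15) in successive batches to the part of $S$ not yet covered. At most $J$ caps then cover $S$ up to $\nu_-$-mass $\epsilon/q^2$.

Call the root useful. At a useful internal node, call these caps and the child $A\setminus A'$ useful. The useful nodes form a tree of depth at most $2/\beta$ with at most $J+1$ children per node, so there are $\tilde O(1)$ of them. Each internal one loses at most $\epsilon/q^2$ of the $\nu_-$-mass of $\{u\ge1\}$. The last inequality in (9) completes the proof. ∎

### D.3 Selecting the Leaves

**Lemma 5.** *The procedure below selects at most $q^9+q^2$ leaves whose union $U$ satisfies $\nu_-(\mathcal X\setminus U)=\tilde O(\Delta/q^2)$.*

*Proof.* Put $t=\Delta/q^2$. First select all leaves with $M\ge q^{-7}$. By Lemma 4 there are at most $q^9$ of them. Among the others, ignore those with $M<t$ and call the rest *light*.

A *pass* does the following for each light leaf $(A,M)$ in parallel. Let $B=A\setminus U$, where $U$ is the union selected so far, and let $b=\min\{M,V(3\Gamma)\}$. Run Lemma 2 independently $\lceil4\log_2(1/\epsilon)\rceil$ times, with $\Lambda=3\Gamma$ and these values of $b$ and $t$. For each output $g$, use a $(t,b)$-query to estimate the gain

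$$D=\mathcal E_B(h)-\mathcal E_B(g)=\mathbb EX,\qquad X=\mathbf 1_B\,y(g-h)/2.$$

If some estimate is at least $4t$, select one corresponding leaf and start another pass. Otherwise stop.

We always have $\mathbb EX^2\le M$. For a leaf of type I, $\mathbb EX^2\le V(3\Gamma)$. For a leaf of type II,

$$\mathbb EX^2\le P(x\in B,y\ne h)+P(x\in B,y\ne g)=2\omega(B)-D\le6\Gamma+|D|.$$

In either case, $\mathbb EX^2/b\le2+|D|/\Gamma$. By (8), the estimate has error at most $2t+|D|/2$. Thus an estimate of at least $4t$ implies $D\ge t$, and a smaller estimate implies $D\le12t$.

Since $D\le\nu_-(B)$, each selection raises $\nu_-(U)$ by at least $t$. So at most $q^2$ light leaves are selected.

Each run of Lemma 2 has $\mathbb E\,\mathcal E_B(g)\le2\epsilon/q^3+12\sigma\Gamma+t\le2t$. The event that all runs for a leaf have $\mathcal E_B(g)>4t$ has probability at most $\epsilon^4$, and we count it as a failure.

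After the last pass, every light leaf therefore satisfies $\nu_-(A\setminus U)\le12t+4t$. The same bound is immediate for all other leaves. Sum it over the $\tilde O(1)$ useful leaves and apply property 3 of Lemma 4. ∎

### D.4 Proof of Theorem 3

**Completing a round.** Let $U_1$ be the union of the selected leaves of type I, and let $U_2=U\setminus U_1$. By Lemmas 4 and 5,

$$\max\{\rho(U_1),\bar\rho(U_2)\}\le3\Gamma(q^9+q^2)\le q^{70}\Delta.$$

Write $\Delta'=\Delta/q=q^j\epsilon$, where $0\le j<1/\beta$. Apply Lemma 2 to each of $U_1$ and $U_2$ with

$$\Lambda=q^{70}\Delta,\qquad b=V(\Lambda),\qquad t=2^{-j}\Delta'/80.$$

Let $h'$ equal the resulting classifiers on $U_1$ and $U_2$, and equal $h$ elsewhere. Conditionally on the past,

$$\mathbb E\,\mathcal E(h')\le\tilde O(\Delta/q^2)+4\mathcal A(f^\circ)+8q^{-3}\Delta+2t\le\big(\tilde O(1/q)+2^{-j}/40\big)\Delta'.$$

By Markov's inequality, the total probability that some round misses its target in this step is at most $1/20+\tilde O(1/q)$.

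**Number of examples.** Let $Q(t)=t^{-2}\min\{1,q^{71}V(t)\}$. By (4), $Q(at)\le Q(t)/a$ for $a\ge1$, and $Q(\epsilon)\ge q^{71}/\epsilon$. Because parallel computations share blocks, one round has the following requirements.

- Steps 1–3 use $\tilde O(q^{27})$ blocks of length $\tilde O(q^{24})V(\Gamma)/\Gamma^2$. The total is $\tilde O(q^{-69})Q(\Delta)$.
- Step 4 uses $\tilde O(1)$ blocks of length $\tilde O(q^3/\epsilon)$. The total is $\tilde O(q^{-68})Q(\epsilon)$.
- The selection uses $\tilde O(q^2)$ blocks of length $\tilde O(q^4)\min\{q^{-7},V(3\Gamma)\}/\Delta^2$. The total is $\tilde O(q^{-1})Q(\Delta)$.
- The two final runs use $O(R^24^jQ(\Delta'))=O(R^2(4/q)^jQ(\epsilon))$ examples.

Summing over the rounds gives $CR^2Q(\epsilon)$ with an absolute constant $C$. This is within the stated bound, since $q^{71}\le\epsilon^{-\alpha}$.

**Time.** Now count each example once for every computation that reads it. A node of budget $M$ accounts for the following numbers of reads.

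- Steps 1–3 take $\tilde O(q^{51})M/\Gamma^2$ reads.
- At scale $\mu$, Step 4 has $\tilde O(M/\mu)$ centers, each making $\tilde O(1/\mu)$ reads. The total is $\tilde O(q^6)M/\epsilon^2$.
- The selection takes $\tilde O(q^6)M/\Delta^2$ reads.

The budgets sum to at most $q^2$. Including the final runs, all rounds together make $\tilde O(q^8)/\epsilon^2$ reads.

Each region is a Boolean combination of $\tilde O(q^3)$ halfspaces in $\xi$. Evaluating $h'$ takes one evaluation of $h$ and $\tilde O(q^{12})$ inner products. Hence each evaluation, read and matrix inversion costs $q^{O(1)}$, with an absolute exponent. The total time is $q^{O(1)}\epsilon^{-2}$. For large $c_0$, every such factor $q^{O(1)}$ is at most $\epsilon^{-\alpha}$. This gives the bounds on training time, evaluation time and the number of features.

**Probability of success.** There are $O(\epsilon^{-3})$ opportunities for a failure, each of conditional probability at most $\epsilon^4$. Adding the events from Lemma 1 and from Markov's inequality gives a total below $1/4$. Outside these events, the last round returns $h$ with $\mathcal E(h)\le\epsilon$.

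**The remaining range.** Suppose $\epsilon>(2R)^{-c_1(\beta)}$. Apply Lemma 1 with $\sigma=\epsilon$ and $\delta'=\epsilon/8$. Then apply Lemma 2 with $B=\mathcal X$, $\Lambda=b=1$ and $t=\epsilon$. On the event of Lemma 1 the expected excess risk is at most $9\epsilon$, so Markov's inequality gives the claim. This uses $O(R^2/\epsilon^2)$ examples, and all resources are at most $(2R)^{C_\alpha}$. ∎

## Appendix E: Proof of Theorem 1

Apply Lemma 1 to the $s$ output features with $\sigma=1/2$ and $\delta'=\delta/(3n)$, and condition on its conclusion.

A *trial at level $\epsilon\ge1/n$* runs Theorem 3. It then applies Lemma 3, with parameter $72\epsilon$, to distill the result into the output features. Up to constants, a trial obeys the resource bounds of Theorem 3. If $\mathcal A_R\le\epsilon^{1+\alpha}$, Markov's inequality shows that its output has excess risk at most $32\cdot72\,\epsilon$ with probability at least $(3/4)^2>1/2$.

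Let $\epsilon_0=C_0R\sqrt{\log(1/\delta)/n}$ and $\epsilon_j=2^j\epsilon_0$. For each $j$ with $\epsilon_j\le1/2$, run $k_0=\lceil\log_2(3/\delta)\rceil$ independent trials. For a large absolute constant $C_0$, they use at most

$$\sum_jCk_0R^2/\epsilon_j^2\le n/2$$

examples. Use the remaining examples to estimate the classification error of every candidate. Return the candidate that minimizes its empirical error plus its level.

By Hoeffding's inequality, each estimate is accurate to within its level, except with total probability

$$2k_0\sum_je^{-n\epsilon_j^2}\le\delta/3.$$

On this event, the output has excess risk at most $\mathcal E(g)+2\epsilon_j$ for every $j$ and every candidate $g$ of level $\epsilon_j$.

Take the first $j$ with $\epsilon_j\ge\mathcal A_R^{1-\alpha}$, so that $\epsilon_j\le\epsilon_0+2\mathcal A_R^{1-\alpha}$. If $\epsilon_j>1/2$, the theorem is trivial. Otherwise $\mathcal A_R\le\epsilon_j^{1+\alpha}$, and some trial at this level succeeds with probability at least $1-\delta/3$. This proves the risk bound.

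There are $O(\log^2n)$ trials, and every level is at least $n^{-1/2}$. The bounds on time and auxiliary features follow after enlarging $C_\alpha$. ∎

## Appendix F: Proof of Theorem 2

Condition on the output features as in Appendix E. Put

$$\epsilon=\big((2R)^{C'_\alpha}G\log(1/\delta)/n\big)^{1/(2-\vartheta+\alpha)}$$

for a large constant $C'_\alpha$. We may assume $\epsilon\le1/2$. Run $k_0$ trials at level $\epsilon$. By Theorem 3 and Lemma 3 they use at most $n/2$ examples. With probability at least $1-\delta/3$, one of them has excess risk at most $C\epsilon$.

Return the candidate of least empirical error on the remaining examples. For a candidate $g$, let $X=\mathbf 1\{g\ne y\}-\mathbf 1\{h^*\ne y\}$. Then $\mathbb EX=\mathcal E(g)$ and, by (4),

$$\mathbb EX^2\le V(\epsilon)\max\{1,\mathcal E(g)/\epsilon\}.$$

We have $n\ge CV(\epsilon)\epsilon^{-2}\log(6k_0/\delta)$. By Lemma 6, with probability at least $1-\delta/3$, every empirical mean of $X$ is within $\frac12\max\{\epsilon,\mathcal E(g)\}$ of $\mathcal E(g)$. The selected candidate therefore has excess risk $O(\epsilon)$.

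Finally, $\epsilon^{-2-\alpha}\le n^{2/(2-\vartheta)}$, which gives the time bound. ∎

## Appendix G: Proof of Proposition 1

Work in $\mathbb R^{d+1}$ with orthonormal basis $e_0,\dots,e_d$ and kernel $k(x,x')=\exp(-\|x-x'\|^2/2)$. The features are $\psi_j(x)=\sqrt2\cos(v_j^\top x+\chi_j)$, with $v_j$ standard Gaussian and $\chi_j$ uniform on $[0,2\pi]$. Thus $\kappa=\sqrt2$.

The vectors $g_i=(v_j^\top e_i)_{j\le s}$ are independent standard Gaussians in $\mathbb R^s$. With probability at least $0.98$ we have $\|g_0\|^2\le50s$. The laws of large numbers below are applied conditionally on $g_0$ and the phases, with $s$ fixed. We take $d$ large enough that the required approximations hold with probability at least $0.99$.

For $t\in(0,1]$, put

$$D_t=\frac{k(te_0,\cdot)-k(-te_0,\cdot)}{1-e^{-2t^2}}.$$

Then $\|D_t\|_{\mathcal H}^2=2/(1-e^{-2t^2})\le2.4/t^2$.

**(a)** Let $t=4/R$ and $x=yte_0+e_i$, where $y\in\{-1,1\}$ and $i\in\{1,\dots,d\}$ are independent and uniform. The function $e^{1/2}D_t$ equals $y$ on the support, and its norm is at most $R/\kappa$. So A.2 holds.

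A linear classifier sees $x$ only through $ytg_0+g_i$. Every test between $N(tg_0,I)$ and $N(-tg_0,I)$ has average error at least $\Phi(-t\|g_0\|)\ge c\exp(-Ct^2s)$, where $\Phi$ is the normal distribution function. Halfspaces in $\mathbb R^s$ have finite VC dimension. As $d\to\infty$, their errors therefore converge uniformly to their errors in this testing problem. This proves (a).

**(b)** Let $x$ be uniform on $\{e_1,\dots,e_d\}$, with $m=1/2$. The minimizer $f_{\mathcal H}=e^{1/2}k(0,\cdot)$ equals 1 on the support. It is an eigenfunction of $L$ with eigenvalue at least $1/e$, which gives the regularity condition. By (3),

$$\tfrac14\mathbb E|f-1|\le\mathcal A(f)\le\mathbb E|f-1|.$$

Write $f_a=\sum_ja_j\psi_j$. Then $f_a(e_i)=F_a(g_i)$, where $F_a(z)=\sum_ja_j\sqrt2\cos(z_j+\chi_j)$. For standard Gaussian $z$, the mean of $F_a$ is $e^{-1/2}f_a(0)$. The variables $\sqrt2\cos(z_j+\chi_j)$ are independent and bounded, with variance at least $(1-1/e)^2$. Comparing second and fourth moments by Hölder's inequality gives $\mathbb E|F_a-\mathbb EF_a|\ge c\|a\|$. Hence

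$$\mathbb E|F_a-1|\ge c\big(|e^{-1/2}f_a(0)-1|+\|a\|\big).$$

The functions $F_a$ and the constants span a finite-dimensional space of bounded functions. By the uniform law of large numbers on its unit sphere, for large $d$ the empirical $L_1$ norm is at least half the Gaussian $L_1$ norm on the whole space. Therefore, for all $a$,

$$\mathcal A(f_a)\ge c\big(|e^{-1/2}f_a(0)-1|+\|a\|\big).\tag{16}$$

Since $|f_a(0)|\le\sqrt{2s}\,\|a\|$, this proves (b).

**(c)** Mix the distribution in (b) with an atom at $te_0$ of mass $1/(2\sqrt s)$, where $m=-1/2$. The function

$$e^{1/2}k(0,\cdot)-\big(1+e^{(1-t^2)/2}\big)D_t$$

equals $h^*$ on the support. So A.2 holds with $R=O(1/t)$. Inequality (16) remains valid after halving $c$.

Let $\tilde f$ be the RFF SVM. For every $w$, Corollary 13.8 of Shalev-Shwartz and Ben-David (2014) gives, conditionally on the features,

$$\mathbb E\,\mathcal A(\tilde f)\le\mathcal A(w^\top\phi_s)+\lambda\|w\|^2+2\kappa^2/(\lambda n).$$

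Take $w=e^{1/2}\phi_s(0)$. Its norm is bounded, and $w^\top\phi_s(e_i)$ has mean 1 and variance $O(1/s)$. The atom contributes $O(1/\sqrt s)$ to its risk. By Markov's inequality, $\mathcal A(\tilde f)\le C_1/\sqrt s$ with probability at least $0.99$, where $C_1$ does not depend on $t$.

If $f_a$ classifies the atom correctly, then

$$f_a(0)\le f_a(0)-f_a(te_0)\le\sqrt2\,t\|g_0\|\|a\|\le10t\sqrt s\,\|a\|.$$

Considering the cases $f_a(0)\le1$ and $f_a(0)>1$ in (16), we get $\mathcal A(f_a)\ge c\min\{1,1/(t\sqrt s)\}$.

Fix an absolute constant $t<\min\{1,c/C_1\}$ and take $s\ge t^{-2}$. Then $\tilde f$ misclassifies the atom, which contributes $1/(4\sqrt s)$ to its excess classification risk. ∎

## Appendix H: Bernstein Inequality in Hilbert Space

**Lemma 6** (Smale and Zhou, 2007, Lemma 2). *Let $X_1,\dots,X_N$ be independent copies of a random element $X$ of a Hilbert space, with $\|X\|\le1$. For $\delta'\in(0,1)$, with probability at least $1-\delta'$,*

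$$\Big\|\frac1N\sum_{i=1}^NX_i-\mathbb EX\Big\|\le\frac{2\log(2/\delta')}N+\sqrt{\frac{2\,\mathbb E\|X\|^2\log(2/\delta')}N}.$$
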